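\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}

\title{\large Minimal Steering Times of Crystallization Models \\ with Separable Growth and Monotone Kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how fast the nonlinear population balance of a continuous crystallizer can be brought to its steady state by means of a nonnegative supersaturation. We assume separable growth and monotone kinetics, and the lower bounds concern generic initial data. Exact steering by a Lipschitz input requires the steady-state transit time $\tau$, although the input can accelerate the growth without limit. Approximate steering in $L^2$ has another threshold $T_*\le\tau$, given by a variational problem. At each time strictly between the two, the best error with inputs of Lipschitz constant $U$ is of exact order $U^{-1/2}$. For power-law kinetics, $T_*<\tau$ holds if and only if the solution of a linear Volterra equation changes sign, and $T_*/\tau$ can be arbitrarily small. Any such gain requires the growth to be almost stopped at some moment. We also find the threshold for two enantiomers with ordered supersaturations and a scalar input.
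\end{abstract}

\section{Introduction}

A disturbance in a transport process usually persists until it has been carried out of the domain. In a crystallizer, the transport velocity is the growth rate of the crystals, and this rate can be raised through the supersaturation. However, the supersaturation also determines how many crystals are born. It is therefore not obvious whether the transit time at the steady state limits the speed of control.

Stabilization of a continuous crystallizer has been addressed by $H_\infty$ methods in~\cite{VR2001,AN2018}, and with respect to an integral measure in~\cite{PK2014}. Zuyev and Benner~\cite{ZB} obtained exponential stability in $L^2$ for approximations of the continuous and preferential crystallization models near a steady state. Their weighted Lyapunov functionals can be tuned to any decay rate $\omega$. In a fixed norm, the resulting estimate has the form $Ce^{-\omega(t-\tau)}$, where $\tau$ is the transit time and $C$ does not depend on $\omega$. What remains to be improved is thus the delay $\tau$.

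Minimal control times of linear hyperbolic systems are surveyed in~\cite{HO2026}. For homogeneous quasilinear systems with small data, stabilization in any time above the optimal time of the linearization was established in~\cite{CN2020}. The closest results for large inputs that we know are~\cite{CKW2010} and~\cite{DMR2020}. The former identifies the time-optimal transition between equilibria of a conservation law with nonlocal velocity and controlled influx. The latter studies minimal times for the continuity equation with a localized velocity control. Neither model has a size-dependent loss term, or a single input that prescribes both the velocity and the boundary value.

For batch crystallizers, Vollmer and Raisch~\cite{VR2006} recovered the input from a desired final distribution by taking the grown length as a new clock; see also~\cite{ZNX2012}. We borrow this idea. Start-up of continuous crystallizers has been optimized numerically, e.g., in~\cite{YN2015}, but we are not aware of a characterization of the minimal time for the whole size distribution.

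The present paper gives such a characterization. We assume that the growth rate is separable, and that it increases with the supersaturation, as does the density of nuclei. For generic initial data, the delay $\tau$ cannot be reduced by any family of inputs whose Lipschitz constants grow subexponentially in $\omega$. Without this restriction, the infimum of the delays is a number $T_*$, which can be much smaller than $\tau$ when large crystals are removed faster than small ones. The gain comes from \emph{pauses} at saturation, during which growth and nucleation stop while removal continues. Our fast inputs are open-loop, and they are not required to keep the feed concentration nonnegative.

\section{Continuous Crystallization Model}

The model studied in~\cite{VR2001,ZB} consists of the population balance
\begin{equation}\label{PB}
\frac{\partial n}{\partial t}+\mathcal G(x,c)\frac{\partial n}{\partial x}=v\psi(x)n,\quad x\in(0,\ell),\qquad n(0,t)=\frac{B(c)}{\mathcal G(0,c)},
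\end{equation}
and a mass balance, which we write as an expression for the feed concentration:
\begin{equation}\label{MB}
u_f=\frac{\varepsilon}{v}\,\dot c+\rho_0+\rho_0k_v\int_0^\ell\phi\, n\,dx-(\rho_0-c)\Bigl(\varepsilon+\frac{\dot\varepsilon}{v}\Bigr),\qquad
\varepsilon=1-k_v\int_0^\ell x^3n\,dx.
\end{equation}
Here $n(x,t)$ is the size distribution, $c(t)$ is the solute concentration, $\mathcal G$ and $B$ are the growth and nucleation rates, $\psi$ and $\phi$ are bounded classification functions, and $v,\rho_0,k_v$ are positive constants. We regard $c$ as the input of~\eqref{PB} and return to~\eqref{MB} in Remark~\ref{rem}.

Let $c_s$ be the saturation concentration and $\bar c>c_s$ the steady-state value. We put $z=(c-c_s)/(\bar c-c_s)$ and require $z\ge0$. The growth rate is assumed to be separable: $\mathcal G(x,c)=g(x)G(z)$, where $g\in C^1[0,\ell]$ is positive and $G(1)=1$. Take $\int_0^xd\xi/g(\xi)$ as the new size variable and divide $n$ by its steady-state boundary value. Then~\eqref{PB} becomes
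\begin{equation}\label{sys}
\begin{aligned}
&\frac{\partial n}{\partial t}+G(z(t))\frac{\partial n}{\partial x}=-k(x)n,\quad x\in(0,\tau),\qquad \tau=\int_0^\ell\frac{d\xi}{g(\xi)},\\
&n(0,t)=\beta(z(t)),\qquad n(x,0)=n_0(x),
\end{aligned}
\end{equation}
where $k$ is the function $-v\psi$ in the new variable. The following assumptions are made throughout.
\begin{itemize}
\item[(A1)] The functions $G,\beta\in C[0,\infty)\cap C^1(0,\infty)$ are unbounded and have positive derivatives, $G(0)=\beta(0)=0$, and $G(1)=\beta(1)=1$.
\item[(A2)] The removal rate $k\ge0$ has bounded variation on $[0,\tau]$ and a positive integral. It is extended by zero to $\mathbb R$.
\end{itemize}
Assumption (A1) covers the \emph{power laws} $G=z^q$, $\beta=z^{b-q}$, with nucleation order $b$ greater than the growth order $q>0$. The crystallizer in~\cite{AN2018} has $q=1$ and $b=4$.

An \emph{input} is a bounded Borel function $z\ge0$, and solutions of~\eqref{sys} with $0\le n_0\in L^2(0,\tau)$ are defined along characteristics. The steady state is
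$$
z=1,\qquad \bar n(x)=e^{-K(x)},\qquad K(x)=\int_0^xk(\xi)\,d\xi .
$$
For a given initial state $(n_0,z_0)$, we introduce the deviation and its best value at time $T$:
$$
\begin{aligned}
D(t)&=\|n(\cdot,t)-\bar n\|_{L^2(0,\tau)}+|z(t)-1|,\\
E(T,U)&=\inf\{D(T)\mid z\text{ is a Lipschitz input},\ z(0)=z_0,\ |\dot z|\le U\}.
\end{aligned}
$$

A lower bound for $E$ must exclude some initial data, such as $\bar n$ itself. Let $\mathcal N$ be the set of nonnegative $n_0\in L^2(0,\tau)$ that do not coincide a.e., on any interval $(0,\delta)$, with the exponential of a function of bounded variation. It contains the empty crystallizer $n_0=0$. It is also residual in the nonnegative cone of $L^2$, because its complement is covered by the closed nowhere dense sets $\{1/m\le n_0\le m\text{ a.e. on }(0,\tau/m)\}$, $m\in\mathbb N$.

For comparison, consider the feedback of~\cite[Section~3]{ZB} for the linearization of~\eqref{PB}, \eqref{MB}. In the notation of that paper, take $h\equiv2\omega$, $\bar\rho=\gamma=1$, and $\varkappa=\omega+g(0)\alpha^2/2-k_0$. The Lyapunov functional then satisfies $\dot V\le-2\omega V$, and its density lies between $C^{-1}e^{-2\omega\tau}$ and $C$. Hence the linearized closed loop obeys
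\begin{equation}\label{ZBest}
D(t)\le Ce^{-\omega(t-\tau)}D(0),\qquad t\ge0,\quad\omega\ge1,
\end{equation}
with gains of order $\omega$ and with $C$ independent of $\omega$.

\section{Control Design}

Fix an input on $[0,T]$ and put
$$
X(t)=\int_t^TG(z(s))\,ds,\qquad L=\min\{X(0),\tau\},\qquad I=\{t\in[0,T]\mid X(t)<\tau\}.
$$
Thus $X(t)$ is the final size of a crystal born at time $t$, and $I$ is an interval ending at $T$. For all but countably many $x\in(0,X(0))$, there is a unique $t(x)$ with $X(t(x))=x$. Moreover,
\begin{equation}\label{cv}
\int_0^Tf(t)G(z(t))\,dt=\int_0^{X(0)}f(t(x))\,dx
\end{equation}
for Borel functions $f\ge0$. In particular, $\zeta(x)=z(t(x))$ is positive for a.e.\ $x$.

Define a measure on $[0,\tau]$ by $\nu(A)=|\{t\in I\mid X(t)\in A\}|$, where $|\cdot|$ is the Lebesgue measure. Let $p=1/G(\zeta)$ on $(0,L)$ and $p=0$ on $(L,\tau)$. By~\eqref{cv},
\begin{equation}\label{nu}
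\nu([0,\tau])=|I|\le T,\qquad \nu\ge p\,dx,\qquad \nu=p\,dx\ \text{ if } z>0\text{ on }I.
\end{equation}
Write $(k*\nu)(x)=\int k(x-\sigma)\,d\nu(\sigma)$. This function has bounded variation, and it equals $\int_0^Tk(x-X(t))\,dt$ for $x<\tau$. Integrating~\eqref{sys} along the characteristic $t\mapsto x-X(t)$, we get, for a.e.\ $x$,
\begin{equation}\label{char}
n(x,T)=e^{-(k*\nu)(x)}\begin{cases}\beta(\zeta(x)),&0<x<L,\\ n_0(x-L),&L<x<\tau.\end{cases}
\end{equation}

If $L=\tau$, then the condition $n(\cdot,T)=\bar n$ means that $\beta(\zeta)=e^y$ with $y=k*\nu-K$. Equivalently, $p=P(y)$, where
$$
P(y)=\frac1{G(\beta^{-1}(e^y))},\qquad a=-P'(0)=\frac{G'(1)}{\beta'(1)}.
$$
The function $P\in C^1(\mathbb R)$ is positive, and $P'<0$, $P(0)=1$, $P(+\infty)=0$. For power laws, $P(y)=e^{-ay}$ and $a=q/(b-q)$.

The remainder $\mu=\nu-p\,dx$ records the pauses: an atom $m\delta_\sigma$ is a pause of length $m$ after which the crystals grow by a further amount $\sigma$. We take $\mu$ as the design parameter. Let $\mathcal M$ be the set of finite nonnegative measures on $[0,\tau]$. For $\mu\in\mathcal M$, consider the Volterra equation
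\begin{equation}\label{volt}
y=k*\bigl(\mu+P(y)\,dx\bigr)-K\quad\text{on }[0,\tau],
\end{equation}
and define
\begin{equation}\label{Tstar}
J(\mu)=\mu([0,\tau])+\int_0^\tau P(y(x))\,dx,\qquad T_*=\min_{\mu\in\mathcal M}J(\mu).
\end{equation}
In other words, $T_*$ is the least mass of a measure satisfying $\nu\ge P(k*\nu-K)\,dx$. This is a convex problem if $P$ is convex.

We will use the following fact: if $\mu_j\to\mu$ weakly-$*$ in $\mathcal M$, then the functions $k*\mu_j$ are uniformly bounded and converge to $k*\mu$ in $L^1$. The convergence is clear for a continuous compactly supported kernel, and it extends to $k$ by approximation in $L^1(\mathbb R)$.

\begin{lemma}\label{lem1}
For each $\mu\in\mathcal M$, equation~\eqref{volt} has a unique bounded solution. The functional $J$ is sequentially weakly-$*$ continuous, the minimum in~\eqref{Tstar} is attained, and $T_*\le J(0)=\tau$.
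\end{lemma}

\begin{proof}
Since $k\ge0$ and $P$ is positive and decreasing, every bounded solution satisfies
$$
-K(\tau)\le y\le \bigl(\mu([0,\tau])+\tau P(-K(\tau))\bigr)\sup k .
$$
The same bounds hold if $P$ is continued by constants outside this range. The modified function is globally Lipschitz, so Picard iteration gives existence and uniqueness. For $\mu=0$ the solution is $y=0$, whence $J(0)=\tau$.

If $\mu_j\to\mu$ weakly-$*$, then the solutions $y_j$ are uniformly bounded and
$$
|y_j-y|(x)\le|k*(\mu_j-\mu)|(x)+C\int_0^x|y_j-y|\,d\xi .
$$
Gr\"onwall's inequality gives $y_j\to y$ in $L^1$, so $J(\mu_j)\to J(\mu)$. A minimizing sequence has bounded mass, and hence a weakly-$*$ convergent subsequence.
\end{proof}

\section{Minimal Time Analysis}

We first show that every sequence of increasingly accurate inputs leads to a solution of~\eqref{volt}. No uniform bound on these inputs is needed. The objects associated with $z_j$ carry the index $j$.

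\begin{lemma}\label{lem2}
Let $n_0\in\mathcal N$, and let $z_j$ be inputs on $[0,T]$ such that $n_j(\cdot,T)\to\bar n$ in $L^2$. Then the following holds along a subsequence.
\begin{itemize}
\item[(i)] $L_j\to\tau$, and $\nu_j\to\nu=\mu+P(y)\,dx$ weakly-$*$, where $\mu\in\mathcal M$ and $y$ solves~\eqref{volt}. In particular, $J(\mu)\le T$.
\item[(ii)] If $z_j\ge z_-$ on $I_j$ for some constant $z_->0$, then $|I_j|\to\tau$ and $\int_{I_j}|G(z_j)-1|\,dt\to0$. In particular, $\tau\le T$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{nu}, we may assume that $\nu_j\to\nu$ weakly-$*$ and $L_j\to L$, and also that $k*\nu_j\to k*\nu$ and $n_j(\cdot,T)\to\bar n$ a.e. Put $y=k*\nu-K$. Then
\begin{equation}\label{lim}
n_j(\cdot,T)\,e^{k*\nu_j}\to e^y\quad\text{a.e. on }(0,\tau).
\end{equation}
If $L<\tau$, then~\eqref{char} and the continuity of translations in $L^2$ give $n_0(x-L)=e^{y(x)}$ for a.e.\ $x\in(L,\tau)$. Since $y$ has bounded variation, this contradicts $n_0\in\mathcal N$. Hence $L=\tau$.

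Now~\eqref{char} and~\eqref{lim} show that $\beta(\zeta_j)\to e^y$, and thus $p_j\to P(y)$, a.e. For continuous $\varphi\ge0$, Fatou's lemma yields
$$
\int\varphi\,d\nu\ge\liminf_j\int\varphi\,p_j\,dx\ge\int\varphi\,P(y)\,dx .
$$
So $\mu=\nu-P(y)\,dx$ is nonnegative, and $J(\mu)=\nu([0,\tau])\le T$.

In case (ii), we have $\nu_j=p_j\,dx$ with $p_j\le1/G(z_-)$. Therefore $p_j\to P(y)$ in $L^1$ and $\mu=0$. Lemma~\ref{lem1} gives $y=0$, so $p_j\to1$ in $L^1$. It remains to note that $|I_j|=\int p_j\,dx$ and that $\int_{I_j}|G(z_j)-1|\,dt=\int_0^{L_j}|1-p_j|\,dx$ by~\eqref{cv}.
\end{proof}

The main result describes the error on both sides of the thresholds $T_*$ and $\tau$. Its constants may depend on $T$, the model, and the initial state, but not on $U$.

\begin{theorem}\label{thm1}
Assume (A1) and (A2), and let $0\le n_0\in L^2(0,\tau)$, $z_0\ge0$, $T>0$.
\begin{itemize}
\item[(a)] If $T<T_*$ and $n_0\in\mathcal N$, then $\|n(\cdot,T)-\bar n\|_{L^2}$ has a positive lower bound over all inputs.
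\item[(b)] If $T<\tau$ and $n_0\in\mathcal N$, then there is $\delta>0$ such that
$$
E(T,U)\ge\delta\,U^{-1/2}\quad\text{for all }U\ge1.
$$
Moreover, for each $z_->0$, the error $\|n(\cdot,T)-\bar n\|_{L^2}$ has a positive lower bound over all inputs $z\ge z_-$.
\item[(c)] If $T>T_*$, then
$$
E(T,U)\le C\,U^{-1/2}\quad\text{for all large }U.
$$
This bound is achieved by inputs that are independent of $n_0$, bounded uniformly in $U$, and positive on $(0,T]$.
\item[(d)] If $T>\tau$, then $E(T,U)=0$ for all large $U$.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (a) follows from Lemma~\ref{lem2}(i), and the second part of (b) from Lemma~\ref{lem2}(ii). For (d), join $z_0$ to $1$ linearly on $[0,T-\tau]$ and keep $z=1$ afterwards.

\smallskip
\emph{Lower bound in (b).} If it fails, there are $U_j\ge1$ and inputs with $|\dot z_j|\le U_j$ such that $U_jD_j(T)^2\to0$. By Lemma~\ref{lem2}, we may assume that $L_j\to\tau$. Put $d=e^{-K(\tau)}/2$ and define $z_->0$ by $\beta(2z_-)=d$. At the points where $\zeta_j\le2z_-$, formula~\eqref{char} gives $n_j(x,T)\le d$, whereas $\bar n\ge2d$. Hence, by~\eqref{cv},
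\begin{equation}\label{ring}
D_j(T)^2\ge d^2\int_{I_j\cap\{z_j\le2z_-\}}G(z_j)\,dt .
\end{equation}
Since $\int_{I_j}G(z_j)\,dt=L_j\to\tau$, the input $z_j$ exceeds $2z_-$ somewhere in $I_j$ for large $j$. If it also takes a value below $z_-$ in $I_j$, then it spends a time of at least $z_-/U_j$ between these two levels within $I_j$. In that case,~\eqref{ring} gives $U_jD_j(T)^2\ge d^2z_-G(z_-)$, which is impossible for large $j$. Thus $z_j\ge z_-$ on $I_j$, and Lemma~\ref{lem2}(ii) contradicts $T<\tau$.

\smallskip
\emph{An exact discontinuous input for (c).} Finitely supported measures in $(0,\tau)$ are sequentially weakly-$*$ dense in $\mathcal M$. By Lemma~\ref{lem1}, we can choose $\mu=\sum_{i=1}^Nm_i\delta_{\sigma_i}$, with distinct $\sigma_i\in(0,\tau)$ and $m_i>0$, such that $J(\mu)<T$. Extend the solution $y$ of~\eqref{volt} by zero to $\mathbb R$, and put $f=e^y$ and $\zeta=\beta^{-1}(f)$. Both functions have bounded variation, and $\zeta$ takes values in a compact interval $S\subset(0,\infty)$ containing $1$. Define
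$$
\Theta(x)=\mu([0,x])+\int_0^xP(y)\,d\xi,\qquad X(t)=\min\{x\ge0\mid\Theta(x)\ge T-t\}.
$$
Between the atoms, $\Theta$ is bi-Lipschitz with derivative $1/G(\zeta)$ a.e. So $X$ is Lipschitz, equals $\sigma_i$ on an interval $A_i$ of length $m_i$, and satisfies $\dot X=-G(\zeta(X))$ a.e.\ outside these intervals.

Let $z^\circ=0$ on the intervals $A_i$, $z^\circ=\zeta(X)$ on the rest of $[0,T]$, and $z^\circ=1$ for $t>T$. This input has bounded variation. It generates the above functions $X$ and $\zeta$ and the measure $\nu=\mu+P(y)\,dx$ on $[0,\tau]$. Since $X(0)=\tau+T-J(\mu)>\tau$, formula~\eqref{char} shows that its final state is $fe^{-k*\nu}=\bar n$, whatever $n_0$ is.

\smallskip
\emph{Smoothing.} For small $h>0$, let $\tilde z=z_0$ on $[0,h]$ and $\tilde z=z^\circ$ on $(h,\infty)$, and put
$$
z_h(t)=\frac1h\int_t^{t+h}\tilde z(s)\,ds,\qquad Z=\max\{z_0,\max S\}.
$$
Then $z_h(0)=z_0$, $z_h(T)=1$, $0\le z_h\le Z$, $|\dot z_h|\le Z/h$, and $\|z_h-z^\circ\|_{L^1(0,T)}\le Ch$. Remove from $[0,T]$ the interval $[0,h]$ and the $h$-neighborhoods of the endpoints of all $A_i$. At each remaining point, $z_h$ and $z^\circ$ either both vanish or both belong to $S$, where $G$ and $\beta$ are Lipschitz. Consequently,
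\begin{equation}\label{close}
\|G(z_h)-G(z^\circ)\|_{L^1(0,T)}+\|\beta(z_h)-\beta(z^\circ)\|_{L^1(0,T)}\le Ch .
\end{equation}
We may replace $z_h(t)$ by $\max\{z_h(t),\epsilon t\}$, with $\epsilon=\epsilon(h)>0$ so small that the endpoint values, the bounds on $z_h$ and $\dot z_h$, and~\eqref{close} are preserved. The input is then positive on $(0,T]$.

By~\eqref{close}, $\eta=\sup|X_h-X|\le Ch$. Hence $X_h(0)>\tau$ for small $h$, and
$$
\|k*\nu_h-k*\nu\|_{L^1(0,\tau)}\le\int_0^T\|k(\cdot-X_h(t))-k(\cdot-X(t))\|_{L^1}\,dt\le T\eta\Var(k;\mathbb R).
$$
Next we use~\eqref{cv} for both inputs, estimate~\eqref{close}, and the identity $\beta(z^\circ)=f(X)$ on $\{z^\circ>0\}$:
$$
\begin{aligned}
\int_0^\tau|\beta(\zeta_h)-f|\,dx&\le\int_0^T|\beta(z_h)-f(X_h)|\,G(z_h)\,dt\\
&\le Ch+\int_0^T|f(X)-f(X_h)|\,G(z^\circ)\,dt\\
&\le Ch+\int_{\mathbb R}\Var(f;[x-\eta,x+\eta])\,dx\le Ch+2\eta\Var(f;\mathbb R).
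\end{aligned}
$$
These two estimates and~\eqref{char} give $\|n_h(\cdot,T)-\bar n\|_{L^1}\le Ch$. Both $n_h(\cdot,T)$ and $\bar n$ are bounded by $\beta(Z)$, so $D_h(T)\le Ch^{1/2}$. The choice $h=Z/U$ proves (c).
\end{proof}

We can now say how far an estimate of the form~\eqref{ZBest} can be improved for the nonlinear equation~\eqref{sys}.

\begin{corollary}\label{cor}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] If a controller of any kind ensures $D(t)\le Me^{-\omega t}D(0)$, with $\omega>0$, for all $t\ge0$ and all initial states with small $D(0)$, then $M\ge e^{\omega\tau-K(\tau)}$.
\item[(b)] Fix $n_0\in\mathcal N$, $z_0\ge0$, and $\theta\ge0$. A family of Lipschitz inputs $z_\omega$ with $z_\omega(0)=z_0$ and
$$
D(t)\le Ce^{-\omega(t-\theta)},\qquad t\ge0,\quad\omega\ge1,
$$
where $C$ is independent of $\omega$, exists if $\theta>T_*$ and does not exist if $\theta<T_*$. For $\theta<\tau$, every such family satisfies
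$$
\liminf_{\omega\to\infty}\frac{\ln\|\dot z_\omega\|_{L^\infty}}{\omega}\ge2(\tau-\theta).
$$
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is the usual finite-speed argument. Take $z_0=1$ and $n_0=\bar n\mathbf 1_{(\delta,\tau)}$. Then $D(0)\le\sqrt\delta$ and $|z-1|\le M\sqrt\delta$. For fixed $T<\tau$ and small $\delta$, the function $n(\cdot,T)$ therefore vanishes on $(X(0),X(0)+\delta)\subset(0,\tau)$. This gives $D(T)\ge e^{-K(\tau)}\sqrt\delta$ and $M\ge e^{\omega T-K(\tau)}$. Let $T\to\tau$.

In (b), we have $D(T)\to0$ as $\omega\to\infty$ for each $T>\theta$. Theorem~\ref{thm1}(a) thus excludes $\theta<T_*$. For $\theta<T<\tau$, Theorem~\ref{thm1}(b) gives $\max\{1,\|\dot z_\omega\|_{L^\infty}\}\ge(\delta/C)^2e^{2\omega(T-\theta)}$, which proves the last inequality.

If $\theta>T_*$, apply Theorem~\ref{thm1}(c) with $T=\theta$ and $U=U_0e^{2\omega\tau}$, where $U_0$ is large, and set $z=1$ after time $\theta$. Then $D$ is uniformly bounded on $[0,\theta]$ and $D(\theta)\le Ce^{-\omega\tau}$. For $t\ge\theta$, the difference $n-\bar n$ is transported with unit speed and zero boundary value. So $D$ does not increase, and it vanishes for $t\ge\theta+\tau$.
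\end{proof}

\begin{remark}\label{rem}
Theorem~\ref{thm1}(a) applies to every solution of the coupled system~\eqref{PB}, \eqref{MB} with $c\ge c_s$, whatever the feed is. If $n_0$ is bounded and $c$ stays in a fixed bounded interval, then $n$ is bounded, and so is $\dot\varepsilon$ by~\eqref{PB} and integration by parts. In this case~\eqref{MB} reads $u_f=\varepsilon\dot c/v+O(1)$. As long as $\varepsilon\ge\varepsilon_0>0$, large bounds on $|u_f|$ and on $|\dot z|$ are thus equivalent up to constant factors. The inputs of part (c) keep $\varepsilon$ bounded away from zero if $k_v$ is small enough. The corresponding $u_f$ may take negative values, which the feedback in~\cite{ZB} does not exclude either.
\end{remark}

\section{Influence of the Classification Function}

To decide when $T_*<\tau$, we differentiate $J$. For $\mu\in\mathcal M$ and the corresponding solution $y$ of~\eqref{volt}, let $\lambda$ solve the linear Volterra equation
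\begin{equation}\label{adj}
\lambda(\sigma)=1+\int_\sigma^\tau\lambda(x)P'(y(x))k(x-\sigma)\,dx,\qquad\sigma\in[0,\tau].
\end{equation}
This function is continuous, and $\lambda(\tau)=1$. By Fubini's theorem, every finite signed measure $\xi$ on $[0,\tau]$ satisfies
\begin{equation}\label{dual}
\xi([0,\tau])=\int\lambda\,d\xi-\int_0^\tau\lambda\,P'(y)\,(k*\xi)\,dx .
\end{equation}

Let $\eta$ be a signed measure with $\mu+s\eta\in\mathcal M$ for small $s>0$. The map $y\mapsto y-k*P(y)$ is of class $C^1$ on $L^\infty(0,\tau)$, and its derivative is the identity minus a Volterra operator. By the inverse function theorem, the solution of~\eqref{volt} has a right derivative $y_1$ with respect to $s$ at $s=0$. It satisfies $y_1=k*\xi$ with $\xi=\eta+P'(y)y_1\,dx$. Therefore~\eqref{dual} gives
\begin{equation}\label{dJ}
\frac{d}{ds}J(\mu+s\eta)\Big|_{s=0+}=\xi([0,\tau])=\int\lambda\,d\eta .
\end{equation}
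For $\mu=0$ we have $\lambda(\sigma)=R(\tau-\sigma)$, where
\begin{equation}\label{R}
R(x)+a\int_0^xk(x-\sigma)R(\sigma)\,d\sigma=1,\qquad x\in[0,\tau].
\end{equation}

\begin{theorem}\label{thm2}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] If $R$ takes a negative value on $[0,\tau]$, then $T_*<\tau$. The converse holds if $P$ is convex, in particular for power laws.
\item[(b)] If $k$ is nonincreasing on $[0,\tau]$, then $T_*=\tau$.
\item[(c)] If $k$ is nondecreasing on $[0,\tau]$, then a single final pause is optimal: $T_*=\min_{m\ge0}J(m\delta_0)$.
\item[(d)] In all cases, $T_*\ge K(\tau)/\sup k$. This bound is asymptotically attained: for $k(x)=\kappa x^r$ with fixed $r>0$, it equals $\tau/(r+1)$, and $T_*\to\tau/(r+1)$ as $\kappa\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $R(\tau-\sigma)<0$, then $J(s\delta_\sigma)<J(0)=\tau$ for small $s>0$ by~\eqref{dJ}. Conversely, let $R\ge0$ and let $P$ be convex, so that $P(y)\ge1-ay$. Take any $\mu\in\mathcal M$ with its solution $y$, and put $\xi=\mu+(P(y)-1)\,dx$. Then $k*\xi=y$. We apply~\eqref{dual} to $\xi$, with the adjoint function of the zero measure:
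$$
J(\mu)-\tau=\int R(\tau-x)\,d\mu(x)+\int_0^\tau R(\tau-x)\bigl(P(y)-1+ay\bigr)\,dx\ge0 .
$$

For (b) and (c), let $\mu$ be a minimizer. Taking $\eta=\delta_\sigma$ and $\eta=-\mu$ in~\eqref{dJ}, we find that $\lambda\ge0$ on $[0,\tau]$ and $\lambda=0$ on the support of $\mu$. The function $F=-\lambda P'(y)$ satisfies $0\le F\le C\lambda$ and is positive where $\lambda$ is. For $\sigma<\sigma'$, equation~\eqref{adj} gives
\begin{equation}\label{diff}
\lambda(\sigma')-\lambda(\sigma)=\int_\sigma^{\sigma'}F(x)k(x-\sigma)\,dx+\int_{\sigma'}^\tau F(x)\bigl(k(x-\sigma)-k(x-\sigma')\bigr)\,dx .
\end{equation}

(b) The last integral is nonpositive, so $\lambda(\sigma')\le\lambda(\sigma)+C\int_\sigma^{\sigma'}\lambda\,dx$. By Gr\"onwall's inequality, a zero of $\lambda$ would force $\lambda(\tau)=0$. Hence $\lambda>0$ and $\mu=0$.

(c) Now~\eqref{diff} shows that $\lambda$ is nondecreasing. If $\mu$ is not a multiple of $\delta_0$, the zero set of $\lambda$ is an interval $[0,\sigma_0]$ with $0<\sigma_0<\tau$. Taking $\sigma=0$ and $\sigma'=\sigma_0$ in~\eqref{diff}, we get $k(x)=k(x-\sigma_0)$ for a.e.\ $x\in(\sigma_0,\tau)$. Being monotone, $k$ is then constant on $(0,\tau)$. Its values at the endpoints do not affect $J$, so $m=0$ is optimal by (b).

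(d) Let $\mu\in\mathcal M$ and $\nu=\mu+P(y)\,dx$. Since $y(0)\ge0$, the number $x_1=\sup\{x\in[0,\tau]\mid y(x)\ge0\}$ is well defined. At each point with $y(x)\ge0$ we have $K(x)\le(k*\nu)(x)\le\nu([0,x])\sup k$. Hence $K(x_1)\le\nu([0,x_1])\sup k$. On $(x_1,\tau]$ we have $P(y)>1$, so
$$
J(\mu)\ge\frac{K(x_1)}{\sup k}+\tau-x_1\ge\frac{K(\tau)}{\sup k}.
$$
Finally, let $k=\kappa x^r$ and $\mu=m\delta_0$ with $m>\tau/(r+1)$. Then~\eqref{volt} gives $y(x)\ge\kappa x^r\bigl(m-x/(r+1)\bigr)$. Thus $P(y)\le1$, and $P(y(x))\to0$ for each $x>0$ as $\kappa\to\infty$. It follows that $J(m\delta_0)\to m$.
\end{proof}

Part (b) is a nonlinear counterpart of the classical positivity of $R$ for nonincreasing kernels (cf.~\cite{L1977}). It shows that nothing can be gained in a crystallizer with fines dissolution alone. The next two examples involve classified product removal.

\begin{example}\label{ex1}
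Consider power-law kinetics and $k=\kappa\mathbf 1_{[x_p,\tau]}$ with $\tau/2\le x_p<\tau$. For $\mu=m\delta_0$, the solution of~\eqref{volt} is $y=mk$, and $J=m+x_p+(\tau-x_p)e^{-a\kappa m}$. Put $\Lambda=a\kappa(\tau-x_p)$. By Theorem~\ref{thm2}(c), $T_*=\tau$ for $\Lambda\le1$, and
$$
T_*=x_p+(\tau-x_p)\,\frac{1+\ln\Lambda}{\Lambda}\qquad\text{for }\Lambda>1 .
$$
In the optimal schedule, the crystals that will end up above $x_p$ are produced first, at $\Lambda$ times the nominal growth rate and in excessive number. Growth then continues at the nominal rate. During a final pause, the classifier removes the excess. The pause is only logarithmic in the acceleration factor, so time is saved.
\end{example}

\begin{example}
Consider any kinetics satisfying (A1) and the usual classifier with fines and product removal,
$$
k=v\bigl(1+r_f\mathbf 1_{[0,x_f)}+r_p\mathbf 1_{[x_p,\tau]}\bigr),\qquad r_f,r_p\ge0,\quad 0<x_f\le x_p\le\tau/2 .
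$$
Then $T_*<\tau$ whenever $av(r_px_p-r_fx_f)>1$. Indeed, suppose that $R\ge0$ and put $Q=\int_0^{x_p}R\,dx$. Integrating~\eqref{R} over $[0,x_p]$ gives $x_p\le(1+aK(x_p))Q$, while~\eqref{R} at $x=2x_p$ gives $av(1+r_p)Q\le1$. Since $K(x_p)=v(x_p+r_fx_f)$, these inequalities imply $av(r_px_p-r_fx_f)\le1$. The claim follows from Theorem~\ref{thm2}(a).
\end{example}

\section{Preferential Crystallization Model}

The second model of~\cite{ZB} describes two enantiomers with a common classification function. Their supersaturations depend on one scalar variable, whose derivative is the control. That dependence is specified in~\cite{ZB} only to first order, whereas large inputs require a global law.

We assume that both enantiomers have the same kinetics and that the preferred one is always more supersaturated. Let $z\ge0$ be the supersaturation of the counter enantiomer and $\chi(z)$ that of the preferred one, where
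\begin{equation}\label{chi}
\chi\in C[0,\infty)\text{ is strictly increasing},\qquad\chi(z)>z\ \text{ for all }z\ge0 .
\end{equation}
A constant positive difference $\chi(z)-z$ is an example. The normalized equations on $(0,\tau)$ are
\begin{equation}\label{two}
\begin{aligned}
&\frac{\partial n_1}{\partial t}+G(\chi(z))\frac{\partial n_1}{\partial x}=-k(x)n_1,&&n_1(0,t)=\beta(\chi(z)),\\
&\frac{\partial n_2}{\partial t}+G(z)\frac{\partial n_2}{\partial x}=-k(x)n_2,&&n_2(0,t)=\beta(z).
\end{aligned}
\end{equation}
With $\bar G_1=G(\chi(1))>1$, the steady state at $z=1$ is $\bar n_1=\beta(\chi(1))e^{-K/\bar G_1}$, $\bar n_2=e^{-K}$. The two transit times are $\tau_1=\tau/\bar G_1$ and $\tau$. We define $D$ and $E$ as before, with $n=(n_1,n_2)$.

\section{Minimal Time with Scalar Input}

The preferred enantiomer keeps growing while the other one pauses, so its distribution records every recent pause. This changes the threshold. For $0<s\le\tau$, let $T_*(s)$ be the value~\eqref{Tstar} for the interval $[0,s]$ and the restriction of $k$ to it. The restriction may vanish, which is harmless: the positivity of $K(\tau)$ was used only in Theorem~\ref{thm2}(d).

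\begin{theorem}\label{thm3}
Assume (A1), (A2), and~\eqref{chi}. Then assertions (a)--(d) of Theorem~\ref{thm1} hold for system~\eqref{two}, with $\mathcal N$ replaced by $\mathcal N\times\mathcal N$ and $T_*$ replaced by
$$
T_{**}=\tau_1+T_*(\tau-\tau_1).
$$
If $P$ is convex, then $T_{**}<\tau$ if and only if $R$ takes a negative value on $[0,\tau-\tau_1]$.
\end{theorem}

\begin{proof}
Assertion (b) follows by considering $n_2$ alone, and (d) is proved as before. For (c), apply Theorem~\ref{thm1}(c) to $n_2$ on $(0,\tau-\tau_1)$ with final time $T-\tau_1$, and keep $z=1$ on $[T-\tau_1,T]$. During this last interval, $n_1$ is completely renewed, and so is $n_2$ on $(0,\tau_1)$. The remaining error of $n_2$ is a damped translate of its error on $(0,\tau-\tau_1)$ at time $T-\tau_1$. Hence it is $O(U^{-1/2})$.

To prove (a), suppose that the final states produced by inputs $z_j$ converge to $(\bar n_1,\bar n_2)$ in $L^2$. In the variables $x/\bar G_1$ and $n_1/\beta(\chi(1))$, the first equation of~\eqref{two} has the form~\eqref{sys} on $(0,\tau_1)$ and satisfies (A1) and (A2). Its inputs $\chi(z_j)/\chi(1)$ are bounded below by $\chi(0)/\chi(1)>0$. Lemma~\ref{lem2}(ii) shows that $T\ge\tau_1$ and that, along a subsequence,
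$$
G(\chi(z_j))\to\bar G_1\quad\text{in }L^1(T-s,T)\quad\text{for each }s<\tau_1 .
$$
By strict monotonicity, $z_j\to1$ in measure on $(T-s,T)$. Since $0\le G(z_j)\le G(\chi(z_j))$, Vitali's theorem gives $G(z_j)\to1$ in $L^1(T-s,T)$.

Now apply Lemma~\ref{lem2}(i) to the second equation, and let $\nu=\mu+P(y)\,dx$ be the limit measure. For this equation, $X_j(t)\to T-t$ uniformly on $[T-s,T]$, and $X_j(t)\ge X_j(T-s)$ for $t\le T-s$. As $s<\tau_1$ is arbitrary, $\nu$ is the Lebesgue measure on $[0,\tau_1)$. Let $\hat\nu$ be the restriction of $\nu$ to $[\tau_1,\tau]$, translated to $[0,\tau-\tau_1]$. Then
$$
y(x+\tau_1)=(k*\hat\nu)(x)-K(x),\qquad x\in[0,\tau-\tau_1],
$$
so $\hat\nu\ge P(k*\hat\nu-K)\,dx$. The mass of $\hat\nu$ is therefore at least $T_*(\tau-\tau_1)$, and $T\ge\nu([0,\tau])\ge T_{**}$.

The last assertion is Theorem~\ref{thm2}(a) on the interval $[0,\tau-\tau_1]$.
\end{proof}

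In Example~\ref{ex1}, for instance, the presence of the second population eliminates the whole gain as soon as $\tau_1\ge\tau-x_p$, however large $\kappa$ is.

\section{Conclusions}

For separable growth and under (A1), (A2), the estimate~\eqref{ZBest} derived from~\cite{ZB} has the best possible form for a local estimate. For generic initial data, its delay $\tau$ can be reduced only by inputs whose Lipschitz constants grow exponentially with the decay rate, and the infimum of attainable delays is $T_*$ (Theorem~\ref{thm1} and Corollary~\ref{cor}). Theorem~\ref{thm2} relates $T_*$ to the classification function, and Theorem~\ref{thm3} gives the threshold for two enantiomers under~\eqref{chi}. We have not determined the attainable times under the constraint $u_f\ge0$. Undersaturated regimes and nonseparable growth rates also remain open.

\end{document}
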